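\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\PiB}{\Pi_{\mathrm{B}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\operatorname{vol}}

\title{Multimodal Bayesian Inference in Function Space\\ in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sampler for Bayes posteriors that combine a Gaussian process prior on one or several latent functions with a real-analytic likelihood. The likelihood need be neither log-concave nor identifiable. Apart from a moment condition, we ask only that its Fisher information is invertible at a single point. No warm start is needed. For an infinitely differentiable kernel in fixed dimension and $N$ observations generated by the model, the sampler reaches any fixed expected total variation error in time $O(N^{1+\eta})$, for every $\eta>0$. This covers mixtures of Gaussian process regressions and arbitrary non-constant analytic link functions. We also obtain polynomial time for Mat\'ern kernels, guarantees for fixed data-generating functions, and a version for Poisson regression with a squared link. Finally, we determine which modes survive as $N\to\infty$: under sufficiently regular Mat\'ern priors, they are images of the truth under isometries that preserve the likelihood.
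\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are the most widely used priors on functions, and sparse variational GPs \citep{titsias2009variational} are the usual way of making them scale. Their accuracy is well understood for Gaussian likelihoods \citep{burt2020}, but a Gaussian approximation cannot describe a posterior with several modes. Projected Langevin sampling (PLS), introduced by \citet{wild2025}, removes the Gaussian constraint, and their experiments show that it can produce multimodal posteriors. Their guarantees, however, require a convex negative log likelihood, and they leave open the design of an algorithm for the non-convex and non-identifiable models in which several modes arise.

The difficulty is easy to describe. If the likelihood depends on $f(x)^2$, then every assignment of signs to the regions where $f\ne0$ fits the data equally well. In a mixture of regressions, labels can be exchanged wherever two curves cross. The Fisher information degenerates at exactly these places, so the likelihood gives the least guidance where a choice has to be made.

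We show that such posteriors can nevertheless be sampled in almost linear time, by one method that knows nothing about the symmetries of the model. The argument has three steps.
\begin{itemize}
\item[1.] In Section~\ref{sec:cont}, we enumerate possible shapes of the latent function on one small cube, and continue each across the domain by local Newton steps. Smoothness carries the continuation over the set where the information is singular.
\item[2.] In Section~\ref{sec:convex}, we turn the candidates into strongly convex upper bounds for the PLS potential, and sample from their lower envelope.
\item[3.] In Section~\ref{sec:theory}, we show that no mode of appreciable mass is missed. It suffices that the list contains an approximation to the function that generated the data, since that function is itself a posterior draw.
\end{itemize}

\section{Function Space Inference without Convexity}

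\subsection{Latent GP Models}

Fix $D,K\ge1$ and let $\calX=[0,1]^D$. The prior $\Pi$ is the law of a centred continuous GP $F:\calX\to\bbR^K$, with matrix-valued kernel $r$ and reproducing kernel Hilbert space (RKHS) $H$. Given $F=f$, the observations are independent with
\[
x_n\sim\nu,\qquad y_n\mid x_n\sim p(\,\cdot\mid f(x_n)),\qquad p(y\mid t)=e^{-c(y,t)},\qquad n=1,\dots,N.
\]
Here $\nu$ has a density bounded above and away from zero, and $p(\cdot\mid t)$ is a density with respect to a $\sigma$-finite measure $\mu$. We write $\bbP_f$ for this law and $\PiB$ for the Bayes posterior. Our aim is a random function whose law $\widehat\Pi$, given the data, is close to $\PiB$ in total variation on $C(\calX;\bbR^K)$.

\subsection{Beyond a Single Mode}

A line of work begun by \citet{nicklwang} proves polynomial-time guarantees for non-log-concave posteriors by replacing them with one log-concave surrogate \citep{bohrnickl,altmeyer}. These results rest on three hypotheses: the posterior contracts to a single point, the likelihood has enough curvature there, and a nearby initialiser is available. Without an initialiser, local samplers can take exponential time \citep{bandeira}. In our examples the first hypothesis is false, and the other two have to be established. For squared links, spurious optima with misplaced sign changes are a known practical problem \citep{johnhensman}.

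\subsection{Contributions}

\begin{itemize}
\item First, we prove an \textbf{almost linear time guarantee} for analytic likelihoods and smooth kernels, and polynomial time under finite smoothness (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The error is measured against the exact infinite-dimensional posterior, and includes projection, initialisation and discretisation.
\item Second, we extend the guarantee to \textbf{fixed data-generating functions} (Theorem~\ref{thm:fixed}) and to the \textbf{squared-link Poisson model} of \citet{wild2025}, whose log likelihood is singular (Theorem~\ref{thm:poisson}).
\item Third, we \textbf{identify the limiting modes} under Mat\'ern priors (Theorem~\ref{thm:modes}). A function can induce exactly the same law for the data as the truth and still receive no posterior mass in the limit.
\end{itemize}

\section{Continued Langevin Sampling (CLS)}

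\subsection{Preliminaries \& Notations}

The algorithm takes a radius $R$, a smoothness $\alpha$, and exponents $\gamma\ge\gamma'\ge0$ with $\alpha>\gamma+\gamma'$. Section~\ref{sec:theory} explains how to choose them. Fix $b$ and a non-integer $a$ with $\gamma<b\le\gamma+1$ and $b+\gamma'<a<\alpha$, and put
\[
h=1/\lceil N^{1/(2\alpha+D+\gamma)}\rceil,\qquad \rho=h^b,\qquad L=N^{\epsilon},\qquad q=\lceil\alpha+D/2\rceil .
\]
Here $\epsilon\in(0,1/\alpha]$ is a sufficiently small constant depending on $D$ and the exponents above. We use $|\cdot|$ for Euclidean and operator norms.

Let $\chi:\bbR^K\to\bbR^K$ be smooth with bounded derivatives, with $\chi(t)=t$ for $|t|\le R+1$ and $R+1\le|\chi(t)|\le R+2$ otherwise. The \emph{truncated model} has cost $\bar c(y,t)=c(y,\chi(t))$ and posterior $\bar\Pi$.

Running times count exact arithmetic operations, random number draws, and evaluations of $r$, $\bar c$ and the first two derivatives of $\bar c$.

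\subsection{Projection}

Take the regular grid in $\calX$ with spacing $1/\lceil N^{2/\alpha}\rceil$. Let the columns of $\phi(\cdot)\in\bbR^{K\times M}$ be an $H$-orthonormal basis for the span of the columns of $r(\cdot,z)$, as $z$ ranges over the grid. Then $M=O(N^{2D/\alpha})$ and
\[
F=\phi\,\xi+Z,\qquad \xi\sim\mathcal N(0,\Id),
\]
where $Z$ is an independent GP with kernel $r(x,x')-\phi(x)\phi(x')^\top$. With $\phi_n=\phi(x_n)$, the PLS potential for these features is
\begin{equation}\label{eq:V}
V(\xi)=\tfrac12|\xi|^2+\sum_{n=1}^N\bar c(y_n,\phi_n\xi).
\end{equation}
The PLS target $\Pi_\infty$ is the law of $\phi\xi+Z$ when $\xi$ has density proportional to $e^{-V}$ and $Z$ is an independent draw from its prior.

\subsection{Continuation}\label{sec:cont}

Partition $\calX$ into cubes of side $h$, ordered so that consecutive cubes share a face. On a cube $Q$ with centre $z$, write $\bbR^K$-valued polynomials of degree at most $q$ as $P(x)=\Phi(x)\theta$, where $\Phi$ collects the monomials in $(x-z)/h$. Put $\Phi_n=\Phi(x_n)$. A Newton step on $Q$ replaces $P$ by
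\begin{equation}\label{eq:newton}
P^+=P-\Phi\Big(\sum_{x_n\in Q}\Phi_n^\top\nabla^2\bar c(y_n,P(x_n))\Phi_n\Big)^{-1}\sum_{x_n\in Q}\Phi_n^\top\nabla\bar c(y_n,P(x_n)).
\end{equation}

A \emph{seed} is a polynomial of degree at most $\lfloor b\rfloor$ whose coefficients on the first cube lie in $(\rho/L)\mathbb Z\cap[-L,L]$. The number of seeds is
\begin{equation}\label{eq:J}
J\le(3L^2/\rho)^{K(\gamma+2)^D}.
\end{equation}
Starting from seed $j$, we take $\lceil\log N\rceil$ Newton steps on each cube in turn. The final polynomial of one cube initialises the next. This produces a piecewise polynomial $P_j$ on $\calX$. We discard the seed if a singular matrix occurs or if $\max_n|P_j(x_n)|>R+1$.

\subsection{Convex Upper Bounds and their Envelope}\label{sec:convex}

Let $\Psi(u)=k(|u|)$, where $k$ is smooth, $k=0$ on $[0,1]$, $0\le k''\le4$, and $k''=4$ on $[2,\infty)$. Then $0\preceq\nabla^2\Psi\preceq4\,\Id$, and $\nabla^2\Psi(u)\succeq2\,\Id$ for $|u|\ge4$. Define
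\[
V_j(\xi)=V(\xi)+L\rho^2\sum_{n=1}^N\Psi\Big(\frac{\phi_n\xi-P_j(x_n)}{\rho}\Big),\qquad
G=\Id+h^\gamma\sum_{n=1}^N\phi_n^\top\phi_n .
\]
Thus $V_j\ge V$, with equality when $\max_n|\phi_n\xi-P_j(x_n)|\le\rho$. We call a remaining seed \emph{certified} if
\begin{equation}\label{eq:cert}
\Id+\sum_{n=1}^N\phi_n^\top\big[\nabla^2\bar c(y_n,P_j(x_n))-4L\rho\,\Id\big]\phi_n\succeq L^{-2}G .
\end{equation}
This test on an $M\times M$ matrix will guarantee that $V_j$ is strongly convex. CLS then proceeds as follows.
\begin{itemize}
\item[1.] Continue every seed, and keep the certified ones.
\item[2.] For each of them, estimate $w_j=\int e^{-V_j}$ by annealed Langevin sampling, preconditioned by $G$.
\item[3.] Draw $j$ in proportion to its estimated weight, and draw $\xi$ from $e^{-V_j}/w_j$ by the preconditioned Langevin algorithm. Accept if $j$ is the smallest certified index $i$ that minimises $V_i(\xi)$. Make at most $\lceil JL\rceil$ attempts, and set $\xi=0$ if none succeeds or no seed is certified.
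\item[4.] Return $\phi\xi+Z$, with $Z$ drawn independently from its prior.
\end{itemize}
Evaluating the output at $N_*$ points costs a further $O((N_*+M)^3)$. Step~3 targets the density proportional to $\exp(-\min_jV_j)$. Wrong seeds are harmless because $V_j\ge V$, and seeds that reach the same mode are not counted twice.

\section{Guarantees and Connections to Earlier Methods}\label{sec:theory}

\subsection{Assumptions}

Let $\bbE_t$ and $\bbP_t$ refer to $Y\sim p(\cdot\mid t)$, and let $\calI(t)=\bbE_t[\nabla c(Y,t)\nabla c(Y,t)^\top]$ be the Fisher information.

\begin{assumption}\label{as:lik}
(a) Each $c(y,\cdot)$ is real-analytic on $\bbR^K$. (b) For all $R<\infty$ and integers $i,k\ge1$,
\[
\sup_{|t|\le R}\bbE_t\sup_{|s|\le R}|\nabla^ic(Y,s)|^k<\infty .
\]
(c) $\calI(t)$ is invertible for at least one $t$.
\end{assumption}

The assumption holds for $y=g(t)+\text{noise}$ with Gaussian or Student-$t$ noise and any non-constant analytic $g:\bbR\to\bbR$. It holds for Poisson and Bernoulli data whose rate or success probability is a non-constant analytic function from $\bbR$ to $(0,\infty)$ or $(0,1)$. It also holds for the heteroscedastic model $\mathcal N(t_1,e^{t_2})$, and for the mixtures $\sum_{k=1}^K\pi_k\mathcal N(t_k,\sigma^2)$ of \citet{lazaro} with fixed positive weights.

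\begin{assumption}\label{as:prior}
Each $r(x,x)$ is invertible, and $H$ embeds continuously in the $L^2$-Sobolev space of order $\alpha+D/2$ on $\calX$.
\end{assumption}

Independent Mat\'ern processes of regularity $\alpha$ satisfy this. If $r\in C^\infty$, as for squared exponential and rational quadratic kernels, the embedding holds for every $\alpha$.

\subsection{Sampling in Almost Linear Time}

Our main result averages over data generated by the model, with $F\sim\Pi$. Put $\delta_R=\Pi(\|F\|_\infty>R)$, which has a Gaussian tail in $R$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lik} and~\ref{as:prior} hold, and fix $R>0$. There is a finite $\gamma_R$, depending only on the likelihood, $D$ and $R$, with the following property. Suppose that one of these cases applies.
\begin{itemize}
\item[(i)] $\alpha>2\gamma_R$. Take $\gamma=\gamma'=\gamma_R$.
\item[(ii)] $\calI(t)$ is invertible for all $|t|\le R$, and $\alpha>0$. Take $\gamma=\gamma'=0$.
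\item[(iii)] $K=1$, the highest order of a zero of $\calI$ in $[-R,R]$ is $\gamma>0$, $\alpha>\gamma$, and $(F(x),\nabla F(x))$ is non-degenerate for every $x$. Take $\gamma'=0$.
\end{itemize}
Then CLS runs in time $O(N^{1+C/\alpha})$, where $C$ depends only on $D$, $K$ and $\gamma$, and
\[
\limsup_{N\to\infty}\ \bbE\,\TV(\widehat\Pi,\PiB)\le4\delta_R .
\]
\end{theorem}

Choosing first $R$ and then $\alpha$ large in case (i) gives the following.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{as:lik} hold, and let $r\in C^\infty$ with each $r(x,x)$ invertible. For all $\eta,\delta>0$, CLS can be tuned to run in time $O(N^{1+\eta})$ with $\limsup_N\bbE\,\TV(\widehat\Pi,\PiB)\le\delta$.
\end{corollary}

Case (ii) gives polynomial time for Student-$t$ regression, and for von Mises observations of a phase $F(x)$ modulo $2\pi$, under every Mat\'ern prior. Case (iii) gives it under the Mat\'ern-$5/2$ prior, in every fixed dimension, for regression through any analytic link with non-degenerate critical points. Examples are $t^2$, $t^3-t$ and $\sin t$. The proof is in Appendices~\ref{ap:typical}--\ref{ap:main}.

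\subsection{Fixed Truths and the Poisson Model}

The average over $F$ can be removed if large latent values are visible in the data, and if the truth does not linger at singular distributions. Let $d(t,t')$ be the Hellinger distance between $p(\cdot\mid t)$ and $p(\cdot\mid t')$.

\begin{theorem}\label{thm:fixed}
In the setting of Corollary~\ref{cor:main}, let the responses be Euclidean and let $f_0\in H$. Assume that
\begin{itemize}
\item[(a)] there is $s>0$ such that $\liminf_{|t|\to\infty}\bbP_t(|Y|>T)\ge s$ for every $T$;
\item[(b)] for every $R$ there is $\vartheta>0$ such that, as $u\to0$,
\[
\vol\Big\{x:\min_{|t|\le R}\big[\lambda_{\min}\calI(t)+d(t,f_0(x))\big]\le u\Big\}=O(u^\vartheta).
\]
\end{itemize}
Then for every $\eta>0$, CLS can be tuned to run in time $O(N^{1+\eta})$ with $\TV(\widehat\Pi,\PiB)\to0$ in $\bbP_{f_0}$-probability. If $K=1$, condition (b) holds whenever $f_0$ is non-constant and real-analytic near $\calX$.
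\end{theorem}

For the squared exponential kernel, Gaussian noise and a non-constant polynomial link, this covers every non-zero $f_0\in H$.

The Poisson likelihood with rate $t^2$ falls outside Assumption~\ref{as:lik}. Its potential is infinite on one hyperplane for every positive count, and these hyperplanes cut the space into many cells. Continuation finds the cells that matter.

\begin{theorem}\label{thm:poisson}
Let $K=1$, let $r\in C^\infty$ with $r(x,x)>0$, and let $y\mid t$ be Poisson with rate $t^2$. For all $\eta,\delta>0$, there is a sampler with running time $O(N^{1+\eta})$ and $\limsup_N\bbE\,\TV(\widehat\Pi,\PiB)\le\delta$.
\end{theorem}

\subsection{Characterising the Modes}

CLS weighs its candidates numerically, so it never needs to know which modes survive. For Mat\'ern priors we can also say which they are. Let $\Gamma$ be the group of Euclidean isometries $g$ of $\bbR^K$ such that $p(\cdot\mid g(t))=p(\cdot\mid t)$ for all $t$.

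\begin{theorem}\label{thm:modes}
Let the components of $F$ be independent copies of a Mat\'ern process of regularity $\alpha>2D/(D+1)$. Let the likelihood satisfy Assumption~\ref{as:lik}, or be Poisson with rate $t^2$. Then $\Gamma$ is discrete, and almost surely, for every $\delta>0$,
\[
\PiB\Big(f:\ \inf_{g\in\Gamma}\|f-g\circ F\|_\infty<\delta\Big)\longrightarrow1 .
\]
\end{theorem}

For these priors, the squared link therefore has just the two limiting modes $\pm F$, which is the pattern observed by \citet{wild2025}. An equally weighted mixture permutes its labels globally, and never at an individual crossing. The non-identifiable link $t^3-t$ has trivial $\Gamma$, so its posterior is consistent.

Some regularity is necessary. For $D=1$ and $\alpha=1/2$, reflecting $F$ after its first zero preserves its law by the strong Markov property, and the conclusion fails for the squared link.

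\subsection{Related Approaches}

Adding a convex penalty outside a region of local curvature is the idea of \citet{nicklwang}, developed by \citet{bohrnickl} and \citet{altmeyer}. The last of these is closest to our setting: it treats generalised linear models with invertible links, given an initialiser. \citet{wang2026} constructs polynomial-time initialisers for inverse problems that satisfy stability estimates. We replace the single surrogate by an envelope of upper bounds, and obtain both the initialisers and the curvature without identifiability.

For multimodal targets on Euclidean spaces, \citet{gelee} analyse simulated tempering on mixtures, and \citet{egea} use Laplace approximations at several modes. \citet{kumar} sample the posteriors of Gaussian mixtures and mixtures of linear regressions in polynomial time, using estimators as preconditioners. Those posteriors are over Euclidean parameters rather than functions. For a squared link, \citet{choi} give conditions under which the optima of a population objective have constant sign. Our latent functions may cross the singular set.

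The fits in \eqref{eq:newton} are local likelihood estimates \citep{tibshirani}. Initialising such a fit from its neighbour goes back at least to \citet{cai}, who use it to save computation. The acceptance rule in step~3 is that of \citet{karp} for unions of sets. The proof of Theorem~\ref{thm:modes} uses quadratic variations in the manner of \citet{baxter} and \citet{istas}.

\section{Conclusion}

For smooth priors and data generated by the model, multimodality does not prevent function space inference in almost linear time. The ambiguity of the likelihood can be enumerated on one small cube, and smoothness then determines each continuation.

The results are asymptotic, with $D$, $K$ and the hyperparameters fixed. We have not optimised the constants, and make no claim that CLS is practical as it stands. We do not treat misspecified data, or models such as $y=f_1(x)f_2(x)+\text{noise}$ whose information is singular everywhere. Nor do we know the least smoothness at which polynomial time remains possible when the information has zeros.

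\appendix

\section{Technical background}\label{ap:background}

Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$, which is taken large. The symbol $\kappa$ denotes a positive constant that may change between occurrences. We take $\epsilon$ so small that each of the finitely many products $L^kh^s$ with $s>0$ below is $O(N^{-\kappa})$. We write $\|\cdot\|_Q$ for the supremum norm on $Q$, and
\[
\bar n=Nh^D\asymp h^{-2\alpha-\gamma}.
\]
Assumption~\ref{as:lik}(b) permits differentiation under the integral. Hence $\bbE_t\nabla c(Y,t)=0$ and $\bbE_t\nabla^2c(Y,t)=\calI(t)$, and $d$ is locally Lipschitz. We use the following standard facts.

\begin{itemize}
\item[(F1)] For $v\in H$ and a cube $Q\subset\calX$ of side $s$, there is a polynomial $P$ of degree at most $q$ with $\|v-P\|_Q\lesssim s^\alpha[v]_Q$. Here $[v]_Q$ is the Sobolev seminorm of order $\alpha+D/2$ on $Q$ \citep{dupont}. Over non-overlapping cubes, $\sum_Q[v]_Q^2\lesssim\|v\|_H^2$.
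\item[(F2)] By Sobolev embedding and Kolmogorov's criterion, $F\in C^a$ almost surely for each $a<\alpha$. By Fernique's theorem, $\Pi(\|F\|_{C^a}>L)\le e^{-\kappa L^2}$.
\item[(F3)] If $E\subset Q$ has at least half the volume of $Q$, then $\int_E|P|^2\gtrsim\vol(Q)\|P\|_Q^2$ for all $P$ of degree at most $q$ \citep{brudnyi}.
\item[(F4)] For independent centred symmetric $M\times M$ matrices with $|Y_n|\le A$ and $|\sum\bbE Y_n^2|\le\sigma^2$, we have $\bbP(|\sum Y_n|\ge s)\le2M\exp\{-s^2/(2\sigma^2+2As/3)\}$ \citep{tropp}.
\item[(F5)] Let $U\in C^2(\bbR^M)$ with $\Id\preceq\nabla^2U\preceq\beta\,\Id$. Langevin algorithms sample the density proportional to $e^{-U}$ within total variation $\delta$ \citep{dalalyan}. They also estimate $\int e^{-U}$ within a factor $1\pm\delta$ with probability $1-\delta$ \citep[Theorem~1.1]{geleelu}. Including the initial minimisation, the number of operations and of evaluations of $U$ and $\nabla U$ is polynomial in $M$, $\beta$, $1/\delta$ and $\log(2+|\nabla U(0)|)$.
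\end{itemize}

\begin{lemma}\label{lem:neg}
Let $g(y,z)$ be measurable, and real-analytic in $z$ on a connected open neighbourhood of a compact set $S$. If $W(z)=\int g(y,z)^2\mu(dy)$ is not identically zero, then $\int_SW^{-\vartheta}<\infty$ for some $\vartheta>0$.
\end{lemma}

\begin{proof}
By Weierstrass preparation, a non-zero analytic function has a negative power that is integrable on $S$. So whenever $g(y,\cdot)\not\equiv0$, we have $\int_S|g(y,z)|^{-2/m}dz\le m$ for all large integers $m$. One value of $m$ therefore works for all $y$ in a set $E$ with $0<\mu(E)<\infty$. By Jensen's inequality,
\[
\big(W(z)/\mu(E)\big)^{-1/m}\le\mu(E)^{-1}\int_E|g(y,z)|^{-2/m}\mu(dy).
\]
Integrate over $S$.
\end{proof}

The next statement is a H\"older version of the lemma of \citet{bulinskaya}.

\begin{lemma}\label{lem:crit}
Let $U$ be a real GP on $\calX$ with $C^{s}$ paths, where $2D/(D+1)<s<2$, and with $(U(x),\nabla U(x))$ non-degenerate for each $x$. For fixed $t$, almost surely no $x$ has both $U(x)=t$ and $\nabla U(x)=0$.
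\end{lemma}

\begin{proof}
Work on $\{\|U\|_{C^s}\le m\}$. If a cube of side $u$ contains such a point, then at its centre $|U-t|\lesssim u^s$ and $|\nabla U|\lesssim u^{s-1}$. The densities of $(U(x),\nabla U(x))$ are uniformly bounded, so this has probability $O(u^{s+D(s-1)})=o(u^D)$. Sum over a partition, let $u\to0$, and then let $m\to\infty$.
\end{proof}

\section{Typical paths are informative on every cube}\label{ap:typical}

Let $\calG_N$ be the set of $f$ with $\|f\|_\infty\le R$ and $\|f\|_{C^a}\le L$ that have the following property. For each cube $Q$ of the partition, there are $\lambda_Q\ge h^\gamma/L$ and a set $E_Q\subset Q$ of at least half its volume such that
\begin{equation}\label{eq:good}
\lambda_{\min}\calI(f(x))\ge\lambda_Q\ \text{ on }E_Q,\qquad |\calI(f(x))|\le Lh^{-\gamma'}\lambda_Q\ \text{ on }Q .
\end{equation}

\begin{lemma}\label{lem:typical}
In each case of Theorem~\ref{thm:main}, $\limsup_N\Pi(\calG_N^c)\le\delta_R$.
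\end{lemma}

\begin{proof}
It suffices to show that almost every path with $\|F\|_\infty\le R$ satisfies \eqref{eq:good} for all large $N$. Constants in this proof may depend on the path.

\emph{Case (i).} Apply Lemma~\ref{lem:neg}, with base measure $\mu^{\otimes K}$, to
\[
g(y_{1:K},t)=\det\big(\nabla c(y_1,t),\dots,\nabla c(y_K,t)\big)\prod_{k=1}^Kp(y_k\mid t)^{1/2}.
\]
Here $W(t)=K!\det\calI(t)$. Since $\lambda_{\min}\calI\ge\det\calI/|\calI|^{K-1}$, there is $\vartheta>0$ with $\int_{|t|\le R}(\lambda_{\min}\calI)^{-\vartheta}<\infty$. Define $\gamma_R=1+D/\vartheta$.

The densities of $F(x)$ are uniformly bounded. By Fubini's theorem, $\int_\calX\lambda_{\min}\calI(F(x))^{-\vartheta}dx$ is therefore almost surely finite on $\{\|F\|_\infty\le R\}$. So the set where $\lambda_{\min}\calI(F(x))<h^\gamma$ has volume $O(h^{\gamma\vartheta})=o(h^D)$. Take $\lambda_Q=h^\gamma$. The second inequality in \eqref{eq:good} holds because $\gamma'=\gamma$ and $L\to\infty$.

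\emph{Case (ii).} Take $\lambda_Q=\min_{|t|\le R}\lambda_{\min}\calI(t)$.

\emph{Case (iii).} Given $t_0$, let $k\ge0$ be the least integer for which $\partial_t^{k+1}c(\cdot,t_0)$ is not almost everywhere zero. It exists by Assumption~\ref{as:lik}(a,c). Near $t_0$, Taylor's theorem gives $\calI(t)\lesssim|t-t_0|^{2k}$, and Fatou's lemma gives the reverse bound. So $\calI$ has finitely many zeros $t_1,\dots,t_l$ in $[-R,R]$, and on this interval
\begin{equation}\label{eq:zeros}
\calI(t)\asymp\prod_{i=1}^l|t-t_i|^{\gamma_i},\qquad \gamma_i\ge2 .
\end{equation}
Since $\alpha>\gamma=\max_i\gamma_i\ge2$, the paths are $C^2$. By Lemma~\ref{lem:crit}, $\min_x(|F(x)-t_i|+|\nabla F(x)|)>0$ almost surely.

On a cube with centre $z$, the function $F-t_i$ is within $O(h^2)$ of an affine function whose supremum norm is comparable to
\[
m_i=|F(z)-t_i|+h|\nabla F(z)|\gtrsim h .
\]
Outside a fraction $1/(2l)$ of the cube, the modulus of an affine function is at least a constant multiple of its supremum. Hence $\calI(F)\lesssim\prod_im_i^{\gamma_i}$ on $Q$, and the reverse bound holds on half of $Q$. All but at most one of the $m_i$ are bounded away from zero, so this product is $\gtrsim h^\gamma$. Take $\lambda_Q$ to be a small multiple of it.
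\end{proof}

\section{Continuation finds a certified candidate}\label{ap:cont}

Define
\[
\Lambda(y)=\max_{1\le i\le3}\sup_t|\nabla^i\bar c(y,t)|,\qquad \Omega_N=\{\max_n\Lambda(y_n)\le L\}.
\]
All moments of $\Lambda(Y)$ are bounded uniformly in the truncated model, so $\Omega_N$ has probability $1-o(1)$ there. Let $\calT$ be the data-dependent set of all $f$ with $\max_n|f(x_n)-P_j(x_n)|\le\rho/2$ for some certified $j$.

\begin{proposition}\label{prop:key}
For large $N$ and every $f\in\calG_N$, the following holds on $\Omega_N$, outside an event of $\bbP_f$-probability $e^{-L}$. Some seed $j$ is certified and satisfies $\|P_j-f\|_\infty\le L^5h^{a-\gamma'}\le\rho/2$. In particular, $f\in\calT$.
\end{proposition}

\begin{proof}
\emph{Step 1: concentration.} Put
\[
g_n=\nabla\bar c(y_n,f(x_n))\mathbf 1\{\Lambda(y_n)\le L\},\qquad W_n=\nabla^2\bar c(y_n,f(x_n))\mathbf 1\{\Lambda(y_n)\le L\}.
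\]
Given $x_n$, their means are within $N^{-10}$ of $0$ and $\calI(f(x_n))$. For a cube $Q$, let $P^*$ be the Taylor polynomial of $f$ of degree $\lfloor a\rfloor$ at its centre. The remainder $e=f-P^*$ is $O(Lh^a)$ on $Q$ and on the adjacent cubes. Consider
\[
A_Q=\sum_{x_n\in Q}\Phi_n^\top W_n\Phi_n,\qquad S_Q=\sum_{x_n\in Q}\Phi_n^\top g_n,\qquad T_Q=\sum_{x_n\in Q}\Phi_n^\top W_ne(x_n).
\]
Suppose that the terms of such a sum are bounded by $A$ and have conditional second moments at most $s^2$. By Bernstein's inequality, the sum is within $O(Ls\sqrt{\bar n}+L^2A)$ of its mean, except with probability $O(e^{-L^2})$. Note also that
\[
\bar n\lambda_Q\gtrsim h^{-2\alpha}/L,\qquad L^2\sqrt{\bar n}+L^3=o(\bar n\lambda_Q),
\]
because $\alpha>\gamma/2$. By \eqref{eq:good} and (F3), we obtain simultaneously for all cubes
\begin{gather}
\#\{n:x_n\in Q\}\lesssim\bar n,\qquad \lambda_{\min}\Big(\sum_{x_n\in E_Q}\Phi_n^\top\Phi_n\Big)\gtrsim\bar n,\label{eq:design}\\
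\lambda_{\min}(A_Q)\gtrsim\bar n\lambda_Q,\qquad |S_Q|\lesssim L\sqrt{\bar nLh^{-\gamma'}\lambda_Q}+L^3,\qquad |T_Q|\lesssim\bar n\lambda_QL^2h^{a-\gamma'}.\notag
\end{gather}
In particular, $|S_Q|+|T_Q|\lesssim\bar n\lambda_QL^4h^{a-\gamma'}$. None of these quantities involves the Newton iterates, so the next step is deterministic.

\emph{Step 2: Newton steps.} Let $P=P^*+\Phi\theta$ satisfy $u:=\|P-f\|_Q\le\rho$, and put $\widehat W_n=\nabla^2\bar c(y_n,P(x_n))$. On $\Omega_N$ we have $|\widehat W_n-W_n|\le Lu$, and $Lu=o(\lambda_Q)$ because $b>\gamma$. So the matrix $\widehat A$ inverted in \eqref{eq:newton} has $\lambda_{\min}(\widehat A)\gtrsim\bar n\lambda_Q$. Taylor's theorem gives
\[
\nabla\bar c(y_n,P(x_n))=g_n+\widehat W_n(\Phi_n\theta-e(x_n))+O(Lu^2).
\]
Hence $P^+=P^*+\Phi\theta^+$, where
\[
\theta^+=\widehat A^{-1}\big[T_Q-S_Q+O\big(\bar nLu(u+\|e\|_Q)\big)\big].
\]
Since $\Phi$ is bounded on $Q$ and on the adjacent cubes, on all of them we have
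\[
|P^+-f|\lesssim L^4h^{a-\gamma'}+L^2h^{-\gamma}u^2\le L^4h^{a-\gamma'}+N^{-\kappa}u .
\]
As $a-\gamma'>b$, the error stays below $\rho$. After $\lceil\log N\rceil$ steps it is at most $L^5h^{a-\gamma'}\le\rho/2$, both on $Q$ and on the next cube.

To start the induction over cubes, round the Taylor polynomial of $f$ of degree $\lfloor b\rfloor$ on the first cube to a seed. Its error is $O(Lh^{\min(a,\lfloor b\rfloor+1)}+\rho/L)\le\rho$. This seed $j$ has the stated accuracy and is not discarded.

\emph{Step 3: the prior makes up for missing curvature.} Let $v=\phi\xi$, so that $\|v\|_H=|\xi|$. Apply \eqref{eq:design} to the polynomial given by (F1). By the triangle inequality,
\[
\bar n\|v\|_Q^2\lesssim\sum_{x_n\in E_Q}|v(x_n)|^2+\bar nh^{2\alpha}[v]_Q^2 .
\]
Multiply by $h^\gamma$, use $\bar nh^\gamma\asymp h^{-2\alpha}$, and sum over $Q$:
\begin{equation}\label{eq:coercive}
h^{-2\alpha}\sum_Q\|v\|_Q^2\lesssim h^\gamma\sum_Q\sum_{x_n\in E_Q}|v(x_n)|^2+|\xi|^2 .
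\end{equation}
The right-hand side is at most $\xi^\top G\xi$, which gives $|\phi_nG^{-1/2}|^2\lesssim h^{2\alpha}$. The left-hand side is $\gtrsim h^\gamma\sum_n|v(x_n)|^2$ by \eqref{eq:design}. Since $\calI(f(x))\succeq(h^\gamma/L)\Id$ on $E_Q$, it follows that
\begin{equation}\label{eq:mean}
\Id+\sum_n\phi_n^\top\calI(f(x_n))\phi_n\succeq\kappa L^{-1}G .
\end{equation}

\emph{Step 4: the certificate.} Condition on inputs that satisfy \eqref{eq:design}, and put
\[
Y_n=G^{-1/2}\phi_n^\top\big(W_n-\bbE[W_n\mid x_n]\big)\phi_nG^{-1/2}.
\]
Then $|Y_n|\lesssim Lh^{2\alpha}$. Since $\sum_n\phi_n^\top\phi_n\preceq h^{-\gamma}G$, we also have $|\sum_n\bbE Y_n^2|\lesssim L^2h^{2\alpha-\gamma}$. By (F4), $|\sum_nY_n|\le L^{-2}$ except with probability $2M\exp(-\kappa L^{-6}h^{\gamma-2\alpha})\le e^{-L^2}$.

By Step~2, the matrix in square brackets in \eqref{eq:cert} is at least $W_n-5L\rho\,\Id$. Together with \eqref{eq:mean}, this bounds the left-hand side of \eqref{eq:cert} below by
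\[
\big[\kappa L^{-1}-L^{-2}-(5L\rho+N^{-10})h^{-\gamma}\big]G\succeq L^{-2}G .
\]
The exceptional events have total probability $O(h^{-D}e^{-L^2})\le e^{-L}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\begin{lemma}\label{lem:output}
CLS runs in time $O(N^{1+C/\alpha})$ with $C=C(D,K,\gamma)$. Uniformly over data in $\Omega_N$,
\[
\TV(\widehat\Pi,\bar\Pi)\le\bar\Pi(\calT^c)+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Projection.} Suppose that $v\in H$ vanishes on the grid. Apply (F1) on cubes with $q$ grid cells per side, whose nodes determine polynomials of degree $q$. This gives $\|v\|_\infty\lesssim N^{-2}\|v\|_H$. Such functions form the RKHS of $Z$, so
\begin{equation}\label{eq:Z}
\sup_x\bbE|Z(x)|^2\lesssim N^{-4}.
\end{equation}
Thus $\zeta=\sum_n|Z(x_n)|$ has sub-Gaussian norm $O(1/N)$ under $\Pi_\infty$. On $\Omega_N$, the density $d\bar\Pi/d\Pi_\infty$ is proportional to a function between $e^{-L\zeta}$ and $e^{L\zeta}$. Hence $\TV(\bar\Pi,\Pi_\infty)=O(L/N)$. Also $\Pi_\infty(\zeta>\rho/2)\to0$, since $\rho\gtrsim N^{-1/2}$.

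\emph{Envelope.} If no seed is certified, then $\calT$ is empty and the bound is trivial. Otherwise let $V_*=\min_jV_j\ge V$. The normalised densities of $e^{-V}$ and $e^{-V_*}$ both dominate $e^{-V_*}/\int e^{-V}$. Their distance in total variation is therefore at most $\Pi_\infty(V_*(\xi)\ne V(\xi))$. If $\phi\xi+Z\in\calT$ and $\zeta\le\rho/2$, then $V_*(\xi)=V(\xi)$. So this distance is at most $\bar\Pi(\calT^c)+o(1)$.

\emph{Convexity.} Let $\widehat W_n=\nabla^2\bar c(y_n,P_j(x_n))$. For $|t-P_j(x_n)|\le4\rho$ we have $\nabla^2\bar c(y_n,t)\succeq\widehat W_n-4L\rho\,\Id$. Elsewhere $\nabla^2\bar c(y_n,t)\succeq\widehat W_n-2L\,\Id$, and the penalty contributes at least $2L\,\Id$. So for every certified seed,
\[
L^{-2}G\preceq\nabla^2V_j\preceq5Lh^{-\gamma}G\qquad\text{on }\bbR^M .
\]
After the substitution $\xi=LG^{-1/2}\xi'$, (F5) applies with $\beta=5L^3h^{-\gamma}$. The gradient at zero is bounded by a power of $N$, since $|P_j(x_n)|\le R+1$.

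\emph{Sampling.} With exact weights and proposals, an accepted draw has density proportional to $e^{-V_*}$. The acceptance probability is $\int e^{-V_*}/\sum_jw_j\ge1/J$. Use (F5) with accuracy $1/(JL^2)$. Failed weight estimates, inexact weights, inexact proposals and the event of no acceptance then contribute $O(1/L)$ in total.

\emph{Running time.} We cap each subroutine at its guaranteed number of steps, so the time bound holds for all data. The number of operations is $N$ times a fixed polynomial in $M$, $J$, $L$, $h^{-\gamma}$ and $\log N$. By \eqref{eq:J} and the choice of parameters, each of these is $O(N^{C'/\alpha})$ with $C'=C'(D,K,\gamma)$.
\end{proof}

Let $\bar\bbP$ be the joint law of $F$ and the data in the truncated model. Under this law $\bar\Pi$ is the conditional distribution of $F$, so Proposition~\ref{prop:key} gives
\[
\bar\bbE\big[\mathbf 1_{\Omega_N}\bar\Pi(\calT^c)\big]=\bar\bbP(\Omega_N,\ F\notin\calT)\le\Pi(\calG_N^c)+e^{-L}.
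\]
By Lemmas~\ref{lem:typical} and~\ref{lem:output}, $\bar\bbE\,\TV(\widehat\Pi,\bar\Pi)\le\delta_R+o(1)$.

The two models agree when $\|F\|_\infty\le R$, so their joint laws are within $\delta_R$ in total variation. Replacing $\bar\bbE$ by $\bbE$ therefore costs at most $\delta_R$. Moreover, $\bbE\,\TV(\PiB,\bar\Pi)$ is at most the distance between the joint laws plus that between the laws of the data, hence at most $2\delta_R$. Adding these bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

Choose $T$ with $\bbP_t(|Y|>T)\le s/4$ for $|t|\le\|f_0\|_\infty$. Then choose $R\ge\|f_0\|_\infty+1$ with $\bbP_t(|Y|>T)\ge3s/4$ for $|t|\ge R-1$. Both inequalities persist in the truncated model. Take $\gamma=\gamma'=1+D/\vartheta$ with $\vartheta$ from (b). Let $\alpha$ be so large that $C/\alpha\le\eta$ and $h^{D+2\gamma}\gg N^{-1/2}$, and that we may choose $a>D$. The argument below applies to both models.

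\emph{A transfer principle.} For each $k$, some ball of $C^k$ has prior mass at least $1/2$. It is covered by $\exp(O(u^{-D/k}))$ supremum norm balls of radius $u$. By Anderson's inequality and the Cameron--Martin theorem,
\[
\Pi(\|F-f_0\|_\infty\le u)\ge\exp(-O(u^{-D/k})).
\]
On this ball, the mean and second moment of the log likelihood ratio of one observation are $O(u^2)$. By \citet[Lemma~8.1]{ggv}, for every $\eta'>0$ the normalised evidence $\int(d\bbP_f/d\bbP_{f_0})\,d\Pi(f)$ therefore exceeds $\exp(-N^{\eta'})$ with $\bbP_{f_0}$-probability tending to one.

By Fubini's theorem and Markov's inequality, a possibly data-dependent set $\mathcal A$ thus has vanishing posterior mass if there are data events $\Omega$ with
\begin{equation}\label{eq:transfer}
\bbP_{f_0}(\Omega)\to1,\qquad\int\bbP_f(\Omega,\ f\in\mathcal A)\,d\Pi(f)\le\exp(-N^\kappa).
\end{equation}
We verify \eqref{eq:transfer} for four sets.

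\begin{enumerate}
\item For $\{\|f\|_{C^a}>L\}$, use (F2).
\item If $\|f\|_{C^a}\le L$ and $\|f\|_\infty>R$, then $|f|\ge R-1$ on some cube, since $Lh\to0$. Let $\Omega$ be the event that each cube $Q$ contains at most $sN\nu(Q)/2$ observations with $|y_n|>T$. Chernoff bounds give $\bbP_{f_0}(\Omega)\to1$ and $\bbP_f(\Omega)\le e^{-\kappa\bar n}$.
\item Suppose that $f\notin\calG_N$ satisfies both norm bounds. Trying $\lambda_Q=h^\gamma$ in \eqref{eq:good} shows that $\lambda_{\min}\calI(f(x))<h^\gamma$ on half of some cube. By (b), the part of this set where $d(f(x),f_0(x))\le h^\gamma$ has volume $o(h^D)$. Hence
\[
\int d(f(x),f_0(x))^2\,d\nu(x)\gtrsim h^{D+2\gamma}\gg N^{-1/2}.
\]
At Hellinger scale $\kappa N^{-1/4}$, these functions have metric entropy $O((LN^{1/4})^{D/a})=o(N^{1/2})$. So there is a test of $f_0$ against all of them with both errors at most $\exp(-\kappa N^{1/2})$ \citep[Theorem~7.1]{ggv}. Let $\Omega$ be its acceptance region.
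\item For $\calG_N\setminus\calT$, use Proposition~\ref{prop:key} with $\Omega=\Omega_N$.
\end{enumerate}

Consequently $\bar\Pi(\calT^c)\to0$, and both posteriors concentrate on $\{\|f\|_\infty\le R\}$. They coincide after conditioning on this set, so $\TV(\PiB,\bar\Pi)\to0$. Lemma~\ref{lem:output} proves the first claim.

For the last claim, let $K=1$. If $\calI$ has no zero in $[-R,R]$, the set in (b) is empty for small $u$. Otherwise use \eqref{eq:zeros}, which needs only Assumption~\ref{as:lik}. As $d$ is Lipschitz, each $x$ in that set has $d(t_i,f_0(x))\lesssim u^{1/\gamma_i}$ for some $i$. Now apply Lemma~\ref{lem:neg} to
\[
g(y,x)=p(y\mid f_0(x))^{1/2}-p(y\mid t_i)^{1/2}.
\]
Its square integral is not identically zero, since $\calI$ would otherwise vanish on the interval $f_0(\calX)$. Markov's inequality gives (b). \qed

\section{Proof of Theorem~\ref{thm:poisson}}

Choose $R$ with $\delta_R\le\delta$. Adding an independent Poisson$(1)$ variable to each count gives data with rate $1+F(x)^2$, and this model satisfies Assumption~\ref{as:lik}. Run the continuation on these data, with parameters from case (i). Take $\alpha$ large and $a$ close to $\alpha$, so that $L^5h^{a-\gamma'}\le N^{-2/5}$.

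Return to the original counts, and let $\mathcal S=\{n:y_n\ge1\}$. Each continued seed provides signs $\sigma_n=\operatorname{sign}P_j(x_n)$ for $n\in\mathcal S$, and hence a convex set
\[
\mathcal K_\sigma=\{\xi:\ |\xi|\le N,\ \ \sigma_n\phi_n\xi\ge N^{-1/2}\text{ for all }n\in\mathcal S\}.
\]
Distinct sign vectors give disjoint sets. Using convex programming, keep every set that contains a ball of radius $2/N$, and only sets that contain one of radius $1/N$. On each of them, the untruncated potential
\[
V(\xi)=\tfrac12|\xi|^2+\sum_{n=1}^N(\phi_n\xi)^2-2\sum_{n\in\mathcal S}y_n\log|\phi_n\xi|
\]
is convex. Its gradient is bounded by a power of $N$ if $\max_ny_n\le N$, which has probability $1-o(1)$.

Under these bounds, the algorithms of \citet{lovasz} for general log-concave functions maximise, integrate and sample $e^{-V}\mathbf 1_{\mathcal K_\sigma}$. For accuracy $1/\log N$ and failure probability $1/(JN)$, they use a number of evaluations polynomial in $M$ and $\log N$. Choose a set in proportion to its integral, sample from it, and add $Z$. In time $O(N^{1+C/\alpha})$, this samples within $o(1)$ from $\Pi_\infty$ conditioned on the union $\mathcal K$ of the kept sets. Here $\Pi_\infty$ is defined by the present $V$.

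It remains to bound the error of this conditioning. As $F(x)$ has a bounded density,
\[
\bbP\big(y_n\ge1,\ |F(x_n)|\le2N^{-2/5}\big)\lesssim N^{-4/5}N^{-2/5}=o(1/N).
\]
With probability $1-o(1)$ we also have $|\xi|\le N/2$ and, by \eqref{eq:Z}, $\max_n|Z(x_n)|\le1/N$. By Lemma~\ref{lem:typical} and Proposition~\ref{prop:key}, with probability at least $1-\delta_R-o(1)$ some seed gives all the correct signs. Its set then contains the ball of radius $2/N$ around the true $\xi$. Thus $\bbP(\xi\notin\mathcal K)\le\delta_R+o(1)$.

For this likelihood $d(t,t')\le|t-t'|$. By \eqref{eq:Z}, generating the counts from $\phi_n\xi$ instead of $F(x_n)$ therefore changes the joint law by $o(1)$ in total variation. In the changed model $\Pi_\infty$ is the exact posterior, also given the added Poisson variables. It follows that $\bbE\,\TV(\Pi_\infty,\PiB)\to0$ and $\bbE\,\Pi_\infty(\xi\notin\mathcal K)\le\delta_R+o(1)$. \qed

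\section{Proof of Theorem~\ref{thm:modes}}

By martingale convergence, $\PiB$ converges weakly, almost surely, to the law of $F$ given the entire data sequence. Let $F'$ be a conditionally independent draw from this law. By the portmanteau theorem, it suffices to show that $F'=g\circ F$ for some $g\in\Gamma$ almost surely.

The pairs $(F,\text{data})$ and $(F',\text{data})$ have the same law, so $F'\sim\Pi$. An infinite sample determines its distribution, so $p(\cdot\mid F(x))=p(\cdot\mid F'(x))$ for almost all $x$. By continuity in $L^1(\mu)$, this holds for all $x$.

\emph{Step 1: countably many local branches.} Discard the $\mu$-null set of $y$ for which $p(y\mid\cdot)$ lies outside the support of the image of $\mu$ in $C(\bbR^K)$. For given $t,t'$, the functions taking equal values at $t$ and $t'$ form a closed set. So if $p(\cdot\mid t)=p(\cdot\mid t')$ almost everywhere, equality holds at every remaining $y$.

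Choose such points $y_1,\dots,y_K$ so that the analytic map $\Theta(t)=(p(y_k\mid t))_{k\le K}$ has a Jacobian determinant that is not identically zero. This is possible by the determinant identity in Lemma~\ref{lem:typical}. In the Poisson case take $y_1=1$. Each $g\in\Gamma$ satisfies $\Theta\circ g=\Theta$, and $\Theta$ is injective on some ball. So the identity is isolated in $\Gamma$, and $\Gamma$ is discrete.

Call $\psi=(\Theta|_{U'})^{-1}\circ\Theta:U\to U'$ a \emph{branch} if $U,U'$ are rational open balls, $\Theta$ is a diffeomorphism on $U'$, and $\Theta(U)\subset\Theta(U')$. Branches are analytic and countable in number. Fix a rational interior point $x$. Almost surely the Jacobian of $\Theta$ is invertible at $F'(x)$. Since $\Theta\circ F=\Theta\circ F'$, we have $F'=\psi\circ F$ near $x$ for some branch $\psi$.

\emph{Step 2: the derivative of the branch is orthogonal.} Fix an integer $k\ge\alpha+1/2$. Let $\Delta_u$ be the $k$-th order difference with step $u$ in the first coordinate direction $e_1$. Each component of the sequence $u^{-\alpha}\Delta_uF(x+iue_1)$ is stationary, with spectral density on $[-\pi,\pi]$ proportional to
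\[
|2\sin(\omega/2)|^{2k}\sum_{l\in\mathbb Z}\big(\kappa u^2+(\omega+2\pi l)^2\big)^{-\alpha-1/2}.
\]
These densities are uniformly bounded and converge as $u\to0$. For small rational $\ell$, the matrix
\[
u^{1-2\alpha}\sum_{0\le i\le\ell/u-k}\Delta_uF(x+iue_1)\,\Delta_uF(x+iue_1)^\top
\]
therefore has entries of variance $O(u)$, and its mean tends to $\tau\ell\,\Id$ for some $\tau>0$. By the Borel--Cantelli lemma, it converges almost surely to $\tau\ell\,\Id$ along $u=2^{-m}$. The same holds for $F'$.

Take $\max(1,\alpha-1)<s<\alpha$. On a window of length $ku$ starting at $x'$, write $F=P+e$, where $P$ is a Taylor polynomial of degree less than $k$ and $e=O(u^s)$. Then
\[
\psi\circ F=\psi\circ P+D\psi(F(x'))\,e+O(u^{1+s}).
\]
Since $\Delta_u(\psi\circ P)=O(u^k)$ and $\Delta_ue=\Delta_uF$, we obtain, uniformly for $x'$ near $x$,
\[
\Delta_uF'(x')=D\psi(F(x'))\,\Delta_uF(x')+o(u^\alpha).
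\]
Compare the two quadratic variations, divide by $\tau\ell$, and let $\ell\to0$. This shows that $D\psi(F(x))$ is orthogonal.

\emph{Step 3: the branch is a symmetry.} For a fixed branch, consider the set of $t\in U$ where $D\psi(t)$ is orthogonal and $p(\cdot\mid\psi(t))=p(\cdot\mid t)$. It is a common zero set of analytic functions, so it is either Lebesgue-null or all of $U$. Almost surely $F(x)$ avoids all of the countably many null ones.

So the branch found in Step~1 has orthogonal derivative throughout $U$, and is thus the restriction of an isometry $g$. The identity $p(y\mid g(t))=p(y\mid t)$ extends from $U$ to $\bbR^K$ by analyticity. Hence $g\in\Gamma$.

\emph{Step 4: one symmetry works everywhere.} For $g\in\Gamma$, let $A_g$ be the closed set where $F'$ and $g\circ F$ agree together with their first derivatives. As $\Gamma$ is discrete and both paths are bounded, only finitely many $A_g$ are non-empty. Their union contains every rational interior point, so it equals $\calX$.

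Suppose that $x\in A_g\cap A_{g'}$ with $g\ne g'$, and write $g^{-1}g'(t)=Ot+v$. Then
\[
(O-\Id)F(x)=-v,\qquad(O-\Id)\nabla F(x)=0 .
\]
This forces $O\ne\Id$. Let $w^\top$ be a non-zero row of $O-\Id$. Then the Mat\'ern process $w^\top F$ has a critical point at a prescribed level. By Lemma~\ref{lem:crit}, this almost surely happens for none of the countably many pairs $g,g'$. The sets $A_g$ are therefore disjoint, and since $\calX$ is connected, one of them is all of $\calX$. \qed

\end{document}
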